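\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\g}{\mathfrak g}

\title{\LARGE \bf
Growth Vectors of a Car with $n$ Off-Hooked Trailers\\ at Generic and Aligned Configurations
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Lie brackets of a kinematic car with $n$ trailers, each hooked at a positive distance behind the preceding axle. With on-axle hooks, the degree of nonholonomy is known to be at least $n+2$. We prove that hook offsets generically make it logarithmic in $n$. For identical trailers whose offset $d$ differs from the drawbar length $\ell$, and also for generic unequal lengths, the growth vector at almost every configuration is that of the free Lie algebra, $(2,3,5,8,14,23,\dots)$, cut off at $n+3$. For $d=\ell$ it is $(2,3,5,6,8,9,\dots)$. At the aligned configuration, the degree of nonholonomy for identical trailers is at least $\lceil 2\sqrt{n+1}\,\rceil$, and for each $n$ equality holds for all but finitely many ratios $d/\ell$. For generic unequal lengths, the degree at this configuration is of order $\log n$.
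\end{abstract}

\section{INTRODUCTION}

Many methods for steering and stabilizing a nonholonomic system start from its growth vector, the list of dimensions spanned by the Lie brackets of length at most $1,2,3,\dots$. This vector fixes the weights of privileged coordinates and the step of the nilpotent approximation~\cite{Bel}. Its length $r$, the degree of nonholonomy, also governs the oscillating controllers of~\cite{GZ24,GHZ26}: controls of period $\varepsilon$ have amplitudes of order $\varepsilon^{1/r-1}$, and the exponential rate guaranteed in~\cite{GZ24} is proportional to $1/r$.

For a car with $n$ trailers hooked at the axle midpoints, these data are completely known. That system is controllable~\cite{Lau} and generically admits a chained form~\cite{Sor}. Jean~\cite{Jean} computed its growth vector at every configuration. The generic one is $(2,3,4,\dots,n+3)$, and $r$ ranges from $n+2$ to the Fibonacci number $F_{n+3}$.

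Much less is known for off-hooked trailers. For $n=2$, the growth vector is $(2,3,5)$ at generic configurations and $(2,3,4,5)$ at the aligned one~\cite{VLO}. Zuyev and Grushkovskaya~\cite{ZG24} computed and stabilized the nilpotent approximation at the aligned configuration for arbitrary lengths, and Dole\v zal~\cite{Dol} recently found the Cartan quartic of the same distribution. For arbitrary $n$, structural properties of the model were studied in~\cite{Alt}. In~\cite{LMS}, it was stabilized through an approximation by a chained form, which involves brackets of length up to $n+2$. To our knowledge, neither the growth vector for general $n$ nor any sublinear bound for $r$ has been obtained.

This paper makes two contributions. The first concerns generic configurations. For identical trailers with offset $d>0$ and drawbar length $\ell\ne d$, and for generic unequal lengths, Theorem~1 shows that the brackets grow as fast as those of any two vector fields can. Hence $r=\log_2n+\log_2\log_2n+O(1)$. Theorem~2 settles the remaining case of identical trailers, $d=\ell$, where $r=\lceil(2n+5)/3\rceil$.

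The second contribution concerns the aligned configuration, which is the target of parking maneuvers and the equilibrium considered in~\cite{ZG24}. The pattern $(2,3,4,5)$ found there does not persist in general. For identical trailers, Theorem~3 gives $(2,3,4,6,8,11,14,\dots)$ and $r=\lceil2\sqrt{n+1}\,\rceil$, apart from finitely many ratios $d/\ell$ for each $n$. For generic unequal lengths, Theorem~4 shows that $r$ is again of order $\log n$.

We regard each trailer as an invertible transformation of planar paths and study its action on iterated integrals. The algebra of these integrals is a standard tool~\cite{Reu,KS,SI}. The case $d=\ell$ also uses the known relation between bicycle tracks and the Darboux transformation~\cite{BLPT}.

\section{KINEMATIC MODEL WITH $n$ OFF-HOOKED TRAILERS}

Let body $0$ be the car and bodies $1,\dots,n$ the trailers, $n\ge1$. Body $i$ has axle midpoint $C_i$ and direction $e_i=(\cos\theta_i,\sin\theta_i)$. Its front and rear hooks are
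$$
H_i=C_i+\ell_ie_i,\qquad H_{i+1}=C_i-d_ie_i,\qquad \ell_i,d_i>0 .
$$
The lengths $\ell_0$ and $d_n$ are auxiliary and can be chosen freely. The no-slip conditions are $\langle\dot C_i,e_i^\perp\rangle=0$, where $\perp$ denotes rotation by $\pi/2$. In terms of $v_i=\dot H_i$, they give
\begin{equation}\label{model}
\begin{aligned}
\ell_i\dot\theta_i&=\langle v_i,e_i^\perp\rangle,\\
v_{i+1}&=R_{\theta_i}\,{\rm diag}(1,\nu_i)\,R_{\theta_i}^{-1}v_i,\quad \nu_i=-d_i/\ell_i,
\end{aligned}
\end{equation}
where $R_\theta$ is the rotation by $\theta$. With the state $q=(H_0,\theta_0,\dots,\theta_n)$ and the input $u=v_0$, we obtain
\begin{equation}\label{sys}
\dot q=u_1f_1(q)+u_2f_2(q),\qquad q\in\R^2\times\mathbb T^{n+1}.
\end{equation}

Let $n_s(q)$ be the dimension of the space spanned at $q$ by the brackets of $f_1,f_2$ of length at most $s$. Let $r(q)$ be the least $s$ with $n_s(q)=n+3$. These numbers do not change under invertible state-dependent linear changes of the input. They are therefore independent of $\ell_0$ and $d_n$, and agree with those defined by the driving and steering velocities in~\cite{ZG24}. We always have
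\begin{equation}\label{witt}
n_s(q)\le\min\{n+3,W_s\},\quad W_s=\sum_{k=1}^s\frac1k\sum_{j|k}\mu(j)2^{k/j}.
\end{equation}
Here $\mu$ is the M\"obius function, and $W_s$ is the dimension of the free nilpotent Lie algebra of step $s$ on two generators~\cite{Reu}. The first values are $2,3,5,8,14,23,41$. Moreover, $W_s\le2^s$ and $W_s\sim2^{s+1}/s$.

The trailers are \emph{identical} if $d_i=d$ and $\ell_i=\ell$ for all $i$. In that case we rescale so that $\ell=1$, and put $\nu=-d$. \emph{Generic lengths} are those outside a proper algebraic subset of $(0,\infty)^{2n}$. \emph{Generic configurations} are those outside a proper analytic subset of the state space. The \emph{aligned configuration} $q^0$ has $\theta_0=\dots=\theta_n=0$.

\section{REDUCTION TO INVARIANT SUBSPACES}

Let $(x(t),y(t))=H_0(t)-H_0(0)$. The iterated integrals of this path are indexed by words in the letters $x,y$, with the first letter corresponding to the innermost integration. Let $\m$ be the algebra of formal series of such integrals without constant term. Let $\m^2$ be the closed span of products, and $\m_{>s}$ the closed span of words of length greater than $s$.

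Series are paired with noncommutative polynomials in two variables $X,Y$ by matching words. By Ree's theorem~\cite[Ch.~3]{Reu}, $\m^2$ is the annihilator of the Lie polynomials. Therefore
$$
E_s=\m/(\m^2+\m_{>s})
$$
is dual to the space of Lie polynomials of degree at most $s$, and $\dim E_s=W_s$. A word with $j$ letters $x$ and $k$ letters $y$ has \emph{bidegree} $(j,k)$. This bigrading descends to $E_s$.

A pair $a,b\in\m$ defines a \emph{substitution} $\Phi$ and a \emph{derivation} $D$. These are the continuous linear maps of $\m$ that send $x$ to $a$ and $y$ to $b$, and satisfy
$$
\begin{aligned}
\Phi{\textstyle\int} f\,dg&={\textstyle\int}\Phi f\,d(\Phi g),\\
D{\textstyle\int} f\,dg&={\textstyle\int}Df\,dg+{\textstyle\int}f\,d(Dg).
\end{aligned}
$$
Thus $\Phi$ evaluates a series on the path $(a,b)$, while $D$ is its first variation in the direction $(a,b)$. We write $D=(a,b)$. Since $fg=\int f\,dg+\int g\,df$, both maps preserve $\m^2$ and act on $E_s$.

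Consider one body with parameters $\alpha=(\ell,d,\theta^0)$, where $\theta^0$ is its initial angle. Its angle is the series $\theta$ solving $\ell\,d\theta=\cos\theta\,dy-\sin\theta\,dx$. The displacement of its rear hook defines the substitution
\begin{equation}\label{tau}
\begin{aligned}
\tau_\alpha x&=x-(\ell+d)(\cos\theta-\cos\theta^0),\\
\tau_\alpha y&=y-(\ell+d)(\sin\theta-\sin\theta^0).
\end{aligned}
\end{equation}
By~\eqref{model}, its linear part has determinant $-d/\ell\ne0$, so $\tau_\alpha$ is invertible. This property fails for on-axle hooks. Define
$$
U(\alpha_1,\dots,\alpha_m)=\sum_{j=0}^m\tau_{\alpha_1}\cdots\tau_{\alpha_j}\,{\rm span}\{x,y\}\subset E_s .
$$

\begin{lemma}\label{L1}
If $\alpha_i=(\ell_i,d_i,\theta_i)$ are the parameters of the bodies at $q$, then $n_s(q)=\dim U(\alpha_0,\dots,\alpha_n)$.
\end{lemma}
\begin{proof}
By the Chen--Fliess formula~\cite{KS}, the increment of an analytic function $h$ along the solution of~\eqref{sys} starting at $q$ is a series in $\m$. Its pairing with a Lie polynomial $\Lambda$ is the derivative of $h$ at $q$ along $\Lambda(f_1,f_2)$.

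The increments of the coordinates of $H_j$ are the images of $x,y$ under $\tau_{\alpha_0}\cdots\tau_{\alpha_{j-1}}$. The map $q\mapsto(H_0,\dots,H_{n+1})$ is an immersion. Hence, for $\deg\Lambda\le s$, the vector $\Lambda(f_1,f_2)(q)$ vanishes exactly when $\Lambda$ annihilates $U(\alpha_0,\dots,\alpha_n)$.
\end{proof}

Let $\mathcal A$ be a connected analytic manifold of parameters $\alpha$, possibly a single point. Denote by $U_s(\mathcal A)$ the smallest subspace of $E_s$ that contains $x,y$ and is invariant under all $\tau_\alpha$, $\alpha\in\mathcal A$. The next lemma removes $n$ from the problem.

\begin{lemma}\label{L2}
For $(\alpha_0,\dots,\alpha_n)$ outside a proper analytic subset of $\mathcal A^{n+1}$,
$$
n_s(q)=\min\{n+3,\ \dim U_s(\mathcal A)\}.
$$
\end{lemma}
\begin{proof}
Let $\rho_m$ be the maximum of $\dim U(\alpha_1,\dots,\alpha_m)$ on $\mathcal A^m$. It is attained outside a proper analytic subset. Clearly $\rho_0=2$ and $\rho_m\le\dim U_s(\mathcal A)$. Modulo $\m^2$, both $\tau_\alpha x-x$ and $\tau_\alpha y-y$ are multiples of $\theta-\theta^0$, so $\rho_m\le\rho_{m+1}\le\rho_m+1$. It remains to show that $\rho_{m+1}=\rho_m$ implies $\rho_m=\dim U_s(\mathcal A)$.

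If $\rho_{m+1}=\rho_m$, then almost everywhere
\begin{equation}\label{shift}
U(\alpha_0,\dots,\alpha_{m-1})=\tau_{\alpha_0}U(\alpha_1,\dots,\alpha_m),
\end{equation}
because both sides lie in $U(\alpha_0,\dots,\alpha_m)$ and have the same dimension as this space.

Suppose that, off a null set, the map $U$ on $\mathcal A^m$ depends only on its first $j\ge1$ arguments. Then the left side of~\eqref{shift} does not depend on $\alpha_j$. Since $\tau_{\alpha_0}$ is invertible, $U$ depends only on its first $j-1$ arguments. Starting from $j=m$, we find that $U$ is almost everywhere constant. By~\eqref{shift} and continuity, its value is invariant under every $\tau_\alpha$, so it equals $U_s(\mathcal A)$.
\end{proof}

We also need the linearization along a straight motion. Write $\tau$ for $\tau_\alpha$ with $\alpha=(1,-\nu,0)$. Put $Jf=\int f\,dx$, and let $I_k$ be the closed span of words with at least $k$ letters $y$. Modulo $I_2$ we have $\theta\equiv(1+J)^{-1}y$, whence
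\begin{equation}\label{lin}
\tau x\equiv x,\qquad \tau y\equiv(\nu+J)(1+J)^{-1}y\pmod{I_2}.
\end{equation}
Consequently, $\tau$ preserves every $I_k$. On $\m/I_2$ and on each $I_k/I_{k+1}$, it is the product of the commuting substitutions ${\rm diag}(1,\nu)$ and $\exp N^0$, where
\begin{equation}\label{N0}
N^0=\Big(0,\sum_{j\ge1}c_jJ^jy\Big),\quad c_j=\frac{(-1)^{j-1}(\nu^{-j}-1)}{j}.
\end{equation}
The derivation $V=(0,Jy)$ will be used throughout.

By~\eqref{lin}, $(\tau-\nu)^jy\equiv(1-\nu)^jJ^j(1+J)^{-j}y$ modulo $I_2$. The word $J^jy$ pairs nontrivially with ${\rm ad}_X^jY$. Hence
\begin{equation}\label{indep}
(\tau-\nu)^jy,\ \ 0\le j<s,\ \text{ are independent in }E_s/I_2 .
\end{equation}
Finally, $\tau x\equiv x$ modulo $\m^2$, and $\tau$ commutes with the reflection $y\mapsto-y$. Thus $\tau$ preserves the subspace $E_s^-$ spanned by words with an odd number of letters $y$. By Lemma~\ref{L2}, identical trailers satisfy
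\begin{equation}\label{krylov}
n_s(q^0)=\min\{n+3,\ 1+\delta_s\},
\end{equation}
where $\delta_s$ is the dimension of ${\rm span}\{\tau^jy:j\ge0\}\subset E_s^-$.

\section{GROWTH VECTOR AT GENERIC CONFIGURATIONS}

We begin with a combinatorial lemma. For a finite set $K$, let $\mathcal O(K)$ be the space of real functions on the linear orders of $K$. Restriction of orders embeds $\mathcal O(K')$ in $\mathcal O(K)$ for $K'\subset K$. Let $[i\prec j]$ be the indicator of the orders in which $i$ precedes $j$. Given vectors $p_i\in\R^2$, $i\in K$, put
$$
\sigma_i=\sum_{j\ne i}\det(p_i,p_j)\,[i\prec j].
$$
Sums of this form with symmetric coefficients occur in the theory of contravariant forms~\cite{SV}. We need a skew-symmetric version, which has a short direct proof.

\begin{lemma}\label{L3}
If $K\neq\emptyset$, then for all $(p_i)$ outside a proper algebraic subset,
\begin{equation}\label{orders}
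\mathcal O(K)=\sum_{i\in K}\big(\mathcal O(K\setminus i)+\sigma_i\,\mathcal O(K\setminus i)\big).
\end{equation}
\end{lemma}
\begin{proof}
This is a rank condition, so one example suffices. The case $|K|=1$ is trivial. Let $K=K'\cup\{k\}$, and choose nonzero $p_i$, $i\in K'$, for which the assertion holds on $K'$. Put $p_k=\varepsilon p$, where $p$ is parallel to none of them.

Divide $\sigma_k$ by $\varepsilon$ and let $\varepsilon\to0$. As full rank is an open condition, it is enough to prove~\eqref{orders} in this limit. There the functions $\sigma_i$, $i\in K'$, are those of $K'$, and $\sigma_k=\sum_j\det(p,p_j)[k\prec j]$ has no zero coefficient.

Let $\mathcal R$ be the right side of~\eqref{orders}. Take $i\in K'$ and $g\in\mathcal O(K'\setminus i)+\sigma_i\mathcal O(K'\setminus i)$. Then $[k\prec j]g\in\mathcal R$ for $j\ne i$. Since $\sigma_kg\in\mathcal R$, this also holds for $j=i$. By induction, such $g$ span $\mathcal O(K')$. So $\mathcal R$ contains $\mathcal O(K')$ and all $[k\prec j]\mathcal O(K')$. These span $\mathcal O(K)$: once the order of $K'$ is fixed, every function of the position of $k$ is a combination of $1$ and the $[k\prec j]$.
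\end{proof}

Our main result states that the bound~\eqref{witt} is attained.

\begin{theorem}\label{T1}
Assume that the trailers are identical with $d\ne\ell$, or that the lengths are generic. Then, at a generic configuration $q$,
$$
n_s(q)=\min\{n+3,\ W_s\}\quad\text{for all }s\ge1 .
$$
In particular, $r(q)=\log_2n+\log_2\log_2n+O(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The brackets are rational in the lengths and analytic in $q$, and only finitely many $s$ matter for a given $n$. In view of~\eqref{witt}, the assertion for generic lengths follows from the one for identical trailers.

So let $\nu<0$, $\nu\ne-1$, and let $\mathcal A$ be the circle of parameters $(1,-\nu,\theta^0)$. By Lemma~\ref{L2}, we must prove that $U_s(\mathcal A)=E_s$. Suppose that $s\ge2$ is the least index for which this fails, and write $U=U_s(\mathcal A)$.

Let $E^{\rm top}\subset E_s$ be spanned by the words of length $s$. By minimality, $U$ projects onto $E_{s-1}$, so $E_s=U+E^{\rm top}$. Hence there is a nonzero homogeneous Lie polynomial $\Lambda$ of degree $s$ that annihilates $U\cap E^{\rm top}$.

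Let $\mathfrak a$ be the Lie algebra of derivations $D=D_1+D_2+\cdots$ with $DU\subset U$, where $D_j$ raises the length of words by $j$. Their leading terms form the graded Lie algebra $\g=\bigoplus_{j\ge1}\g_j$, with
$$
\g_j=\{D_j:\ D\in\mathfrak a,\ D_1=\dots=D_{j-1}=0\}.
$$
Each $D\in\mathfrak a$ vanishes on $E^{\rm top}$, so it maps all of $E_s$ into $U$. If $D$ starts with $D_j$, it maps words of length $s-j$ into $U\cap E^{\rm top}$. Therefore
\begin{equation}\label{kill}
\langle Df,\Lambda\rangle=0\quad\text{for all }D\in\g,\ f\in\m .
\end{equation}
Steps 1--3 construct elements of $\g$, and Step~4 deduces that $\Lambda=0$.

\emph{Step 1: linear symmetries.}
Conjugation by rotations permutes the $\tau_\alpha$, $\alpha\in\mathcal A$, so rotations preserve $U$. Any invertible substitution preserving $U$ normalizes $\mathfrak a$, and its linear part normalizes $\g_j$.

The closed subgroup of $GL_2(\R)$ normalizing $\g_j$ thus contains the rotations, the scalars, and ${\rm diag}(1,\nu)$. Since $\nu^2\ne1$, the algebra $\mathfrak{so}_2$ and its conjugate by ${\rm diag}(1,\nu)$ span the off-diagonal matrices. So the subgroup has Lie algebra $\mathfrak{gl}_2$, and $\g_j$ is a $\mathfrak{gl}_2$-module. In particular, $\g_j$ contains the bihomogeneous components of its elements.

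\emph{Step 2: the derivations $(0,Jy)$ and $(0,J^2y)$.}
On each finite-dimensional quotient $\m/\m_{>j}$, the map $\tau$ is an automorphism of the bilinear operation $\int f\,dg$. So is its unipotent Jordan factor, and the logarithm of that factor is a derivation. These logarithms are compatible and define a derivation $N$ of $\m$.

The linear part of $\tau$ is diagonal, so $N=N_1+N_2+\cdots$. The Jordan factors are polynomials in $\tau$, so $N\in\mathfrak a$. On $\m/I_2$ we have $N=N^0$. Hence the component of $N$ of bidegree $(j,0)$ is $c_j(0,J^jy)$. Since $N_1\in\g_1$ and $c_1\ne0$, Step~1 gives $V\in\g_1$.

Let $\mathfrak w$ be the six-dimensional space of derivations $\int L\,(dx,dy)^\top$, where $L$ is a trace-free matrix linear in $x,y$. We claim that $\mathfrak w\subset\g_1$. Indeed, $\g_1$ contains $[(0,x),V]=(0,x^2/2)$. It therefore contains all quadratic divergence-free vector fields, which form an irreducible module of dimension four. It also contains $V$ and its rotation $(\int x\,dy,0)$. These two are independent modulo vector fields, because $\int y\,dx$ is not a function of the endpoint. This proves the claim.

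Let $S$ be the product of the substitutions $\tau_\alpha$ with $\theta^0=0$ and $\theta^0=\pi/2$. By~\eqref{model}, $S$ multiplies the velocity of a path by a matrix with constant determinant $\nu^2$ and initial value $\nu\,{\rm Id}$. Hence
$$
S=\Delta\exp(T_1+T_2+\cdots),\qquad T_1\in\mathfrak w,
$$
where $\Delta$ is the dilation by $\nu$ and the derivation $T_j$ raises length by $j$. The element $SNS^{-1}-\nu N$ of $\mathfrak a$ has no term of degree one. Its term of degree two is
$$
(\nu^2-\nu)N_2+\nu^2[T_1,N_1].
$$
As $[T_1,N_1]\in\g_2$, we get $N_2\in\g_2$. Since $c_2\ne0$, it follows that $(0,J^2y)\in\g_2$.

\emph{Step 3: the derivations $(0,J(x^ky))$.}
Put $V_{i,j}=(0,x^iJ(x^jy))$ and $M=(x^2/2,-xy)\in\mathfrak w$. Direct computation and integration by parts give
$$
\begin{aligned}
{}[M,V_{i,j}]&=\big(\tfrac i2+1\big)V_{i+1,j}+\tfrac j2V_{i,j+1},\\
[V_{0,k-1},V_{0,0}]&=V_{1,k-1}-\tfrac{k-1}kV_{0,k}-\tfrac1kV_{k,0}.
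\end{aligned}
$$
Starting from $V_{0,0}=V$, the first formula gives $V_{k,0}\in\g$ for all $k$. Next, $V_{0,1}=V_{1,0}-(0,J^2y)\in\g$. For $k\ge2$,
$$
\begin{aligned}
{}[M,V_{0,k-1}]&-[V_{0,k-1},V_{0,0}]\\
&=(k-1)\big(\tfrac12+\tfrac1k\big)V_{0,k}+\tfrac1kV_{k,0}.
\end{aligned}
$$
By induction, $\g$ contains every $V_{0,k}$, and hence all their rotations.

\emph{Step 4: the contradiction.}
For formal $1$-forms $\omega_j$ on the plane, consider the iterated integral $\int\omega_1\cdots\omega_k\in\m$. Let $k$ be the least number for which $\langle\int\omega_1\cdots\omega_k,\Lambda\rangle$ is not identically zero. It exists, with $k\le s$, because $\Lambda\neq0$.

If some $\omega_j$ is exact, integration by parts expresses the integral through shorter integrals and products (for $k=1$, through $x$, $y$ and products). The pairing then vanishes. So it depends only on $d\omega_1,\dots,d\omega_k$.

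For $p\in\R^2$, choose $\omega_p$ with $d\omega_p=e^{\langle p,(x,y)\rangle}dx\wedge dy$. Then
$$
\Pi(p_1,\dots,p_k)=\big\langle{\textstyle\int}\omega_{p_1}\cdots\omega_{p_k},\Lambda\big\rangle
$$
is a nonzero polynomial. Up to factorials, its coefficients are the values of the pairing on monomial $2$-forms.

For $p=(\kappa,0)$ we take $\omega_p=-e^{\kappa x}y\,dx$, and for other $p$ the rotated form. The derivation $D_p=(\int\omega_p)\,p^\perp$ is then a rotation of $-\sum_j\kappa^{j+1}V_{0,j}/j!$. By~\eqref{kill}, $\langle D_pf,\Lambda\rangle=0$ for all $f\in\m$. Taking $f=x$ and $f=y$ shows that $k\ge2$.

For a series $g$ and a $1$-form $\omega$,
$$
\begin{aligned}
D_p{\textstyle\int}g\,\omega={\textstyle\int}(D_pg)\,\omega&+{\textstyle\int}g\,\big({\textstyle\int}\omega_p\big)\,\partial_{p^\perp}\omega\\
&+{\textstyle\int}g\,\omega(p^\perp)\,\omega_p .
\end{aligned}
$$
Fix $i\in K=\{1,\dots,k\}$. Apply $D_{p_i}$ to the integral of the forms $\omega_{p_j}$, $j\ne i$, taken in any order. Terms of the last type are integrals of $k-1$ forms, so $\Lambda$ annihilates them. Terms of the middle type insert $\omega_{p_i}$ at every position before some $\omega_{p_j}$, and multiply $d\omega_{p_j}$ by $\det(p_i,p_j)$. Thus the function
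$$
(j_1\prec\dots\prec j_k)\longmapsto\Pi(p_{j_1},\dots,p_{j_k})
$$
is orthogonal to $\sigma_i\mathcal O(K\setminus i)$. It is also orthogonal to $\mathcal O(K\setminus i)$, because $\Lambda$ annihilates the product of $\int\omega_{p_i}$ with the same integral. By Lemma~\ref{L3}, $\Pi$ vanishes at generic points, which is a contradiction.
\end{proof}

The assumption $d\ne\ell$ cannot be dropped.

\begin{theorem}\label{T2}
Assume that the trailers are identical with $d=\ell$. Then, at a generic configuration $q$ and for all $s\ge1$,
$$
n_s(q)=\min\{n+3,\ \lceil3s/2\rceil\},
$$
so that $r(q)=\lceil(2n+5)/3\rceil$. At the aligned configuration, $n_s(q^0)=\min\{n+3,s+1\}$.
\end{theorem}
\begin{proof}
Let $\mathcal A$ be the circle of parameters $(1,1,\theta^0)$. Put $z=x+iy$, $w=e^{i\theta}$ and $w_0=e^{i\theta^0}$. Then
$$
2\,dw=dz-w^2d\bar z,\qquad d(\tau_\alpha z)=w^2d\bar z .
$$
For a formal parameter $\lambda$, let $\Psi_\lambda$ solve $d\Psi_\lambda=\Omega\Psi_\lambda$ with initial value ${\rm Id}$, where
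$$
\Omega=\frac\lambda2\begin{pmatrix}0&dz\\ d\bar z&0\end{pmatrix},\qquad
\Gamma(w)=\begin{pmatrix}1&-\lambda w\\-\lambda/w&1\end{pmatrix}.
$$
The equation for $w$ gives $d\Gamma+\Gamma\Omega=(\tau_\alpha\Omega)\Gamma$. This yields the Darboux identity (cf.~\cite{BLPT})
\begin{equation}\label{darboux}
\tau_\alpha\Psi_\lambda=\Gamma(w)\,\Psi_\lambda\,\Gamma(w_0)^{-1}.
\end{equation}

Let $z_k=\int dz\,d\bar z\,dz\cdots$ be the alternating integral of length $k$. The nonzero entries of the coefficient of $\lambda^k$ in $\Psi_\lambda$ are $2^{-k}z_k$ and $2^{-k}\bar z_k$. Let $F\subset E_s$ be spanned by all ${\rm Re}\,z_k$ and ${\rm Im}\,z_k$.

The series $w$ is the ratio of the components of $\Psi_1(w_0,1)^\top$. So, modulo products, $w^{\pm1}-w_0^{\pm1}$ lies in the complexification of $F$. By~\eqref{darboux}, $F$ is invariant under every $\tau_\alpha$, and thus $U_s(\mathcal A)\subset F$. Moreover, $\det\Psi_\lambda=1$ implies ${\rm Re}\,z_k\in\m^2$ for even $k$.

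The space $F\cap E_s^-$ is spanned by the $s$ vectors ${\rm Im}\,z_k$, $k\le s$. By~\eqref{indep}, we obtain $\delta_s=s$, and all these vectors are nonzero and belong to $U_s(\mathcal A)$. For odd $k$, rotation by $\pi/2$ multiplies $z_k$ by $i$. Hence ${\rm Re}\,z_k$ also belongs to $U_s(\mathcal A)$ and is independent of ${\rm Im}\,z_k$. Therefore $\dim U_s(\mathcal A)=s+\lceil s/2\rceil$. Lemma~\ref{L2} and~\eqref{krylov} complete the proof.
\end{proof}

\section{GROWTH VECTOR AT THE ALIGNED CONFIGURATION}

By~\eqref{krylov}, the growth vector of identical trailers at $q^0$ is determined by the minimal polynomial of the vector $y$ under the single operator $\tau$. This operator has few distinct eigenvalues, which rules out exponential growth.

\begin{theorem}\label{T3}
Assume that the trailers are identical. Then, for all $s\ge1$,
$$
n_s(q^0)\le\min\{n+3,\ 2+\lfloor s^2/4\rfloor\},
$$
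and $r(q^0)\ge\lceil2\sqrt{n+1}\,\rceil$. For each $n$, all these inequalities are equalities unless $d/\ell$ belongs to a finite set of algebraic numbers.
\end{theorem}
\begin{proof}
Filter $E_s^-$ by the spaces $I_k$. On the quotient with exactly $k$ letters $y$, the operator $\tau$ equals $\nu^k\exp N^0$, and $N^0$ increases the number of letters $x$. For $k=1$, this number ranges from $0$ to $s-1$. For $k\ge3$, it ranges from $1$ to $s-k$, because $y^k\in\m^2$. Hence
\begin{equation}\label{minpol}
(\tau-\nu)^s\prod_{3\le k<s,\ k\ {\rm odd}}(\tau-\nu^k)^{s-k}=0\quad\text{on }E_s^- .
\end{equation}
This polynomial has degree $1+\lfloor s^2/4\rfloor$. Together with~\eqref{krylov}, this proves the inequalities.

Now let $\nu\ne-1$, so that the eigenvalues $\nu^k$ are distinct. Decompose $y=\sum y_k$ into generalized eigenvectors. Then $y_k\in I_k$. To prove equality, we show that no exponent in~\eqref{minpol} can be lowered when the operator is applied to $y$. For $k=1$, this follows from~\eqref{indep}.

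For odd $k$ with $3\le k<s$, the part of $E_s$ of bidegree $(1,k)$ is dual to the line through ${\rm ad}_Y^kX$ and is spanned by $\int y^kdx$. Let $\beta_k\int y^kdx$ be the component of $y_k$ in this bidegree. The number $\beta_k$ does not depend on $s>k$. By~\eqref{N0}, the component of $(\tau-\nu^k)^jy_k$ of bidegree $(j+1,k)$ is
$$
\beta_k\,(\nu^kc_1)^j\,V^j{\textstyle\int}y^kdx .
$$
If $\beta_k\ne0$, then Lemma~\ref{L4} of the Appendix shows that it is nonzero for $j=s-k-1$, as required.

It remains to study $\beta_k$. We work in $E^-_{k+1}$, where $\tau$ is a polynomial in $\nu$ with rational coefficients. By~\eqref{tau}, it is the identity at $\nu=1$. So $B(\nu)=(\tau-1)/(\nu-1)$ is also a polynomial, and $B(1)$ is the derivation
\begin{equation}\label{B}
B=(\cos\theta-1,\ \sin\theta).
\end{equation}
With $\lambda_j=1+\nu+\dots+\nu^{j-1}$, the filtration argument above gives
$$
\prod_{j<k,\ j\ {\rm odd}}\big(B(\nu)-\lambda_j\big)^{k+1}y=b_k(\nu){\textstyle\int}y^kdx,\quad b_k\in\mathbb Q[\nu].
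$$
For negative $\nu\ne-1$, we have $b_k(\nu)=\beta_k\prod_j(\lambda_k-\lambda_j)^{k+1}$. By Lemma~\ref{L5} of the Appendix, $b_k(1)\ne0$. So $\beta_k$ vanishes for at most finitely many $\nu$, all algebraic. For a given $n$, only the indices $k<\lceil2\sqrt{n+1}\,\rceil$ are needed.
\end{proof}

The square-root lower bound does not extend to unequal trailers.

\begin{theorem}\label{T4}
For generic lengths,
$$
\log_2(n+3)\le r(q^0)\le4\lceil\log_2(n+1)\rceil+1 .
$$
\end{theorem}
\begin{proof}
The lower bound follows from~\eqref{witt}. For the upper bound, take $\mathcal A=\{(\ell,d,0):\ell,d>0\}$. By Lemma~\ref{L2} and the rational dependence of brackets on the lengths, it suffices to prove that $U=U_{4m+1}(\mathcal A)$ has dimension at least $2^m+2$ for every $m\ge1$.

For fixed $\ell$, the operator $\tau_\alpha$ is polynomial in $\nu=-d/\ell$. So $U$ is invariant under its derivative at $\nu=1$, which is
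$$
(0,y)-\ell^{-1}(y^2/2,\ Jy)+O(\ell^{-2}).
$$
Each coefficient of this polynomial in $\ell^{-1}$ preserves $U$. The commutator of the first two coefficients is a nonzero multiple of $Q=(y^2,0)$. Hence $U$ is invariant under $Q$ and $V$. It therefore contains $x$, $y$ and the $2^m$ elements
$$
g_\kappa=QV^{\kappa_1}QV^{\kappa_2}\cdots QV^{\kappa_m}y,\qquad\kappa\in\{2,3\}^m .
$$
Each $g_\kappa$ is homogeneous of length at most $4m+1$ and has $2m+1$ letters $y$. We show that the $g_\kappa$ are independent modulo $\m^2$.

Let $\mathcal Y$ be the span of the words beginning with $y$. It is closed under products, $Q$ and $V$. Given $f\in\mathcal Y$ with $k$ letters $y$, evaluate it on the path
$$
x=t,\quad y=\sum_{j=1}^k\varepsilon_je^{p_jt},\quad t\in(-\infty,0],\quad p_j>0 .
$$
Let $\hat f(p_1,\dots,p_k)$ be the coefficient of $\varepsilon_1\cdots\varepsilon_k$. It is a symmetric rational function, whose denominator is a product of sums $p_K=\sum_{j\in K}p_j$.

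If $f\in\mathcal Y\cap\m^2$, then $\hat f$ has no pole along $p_1+\dots+p_k=0$. To see this, let $\partial$ delete an initial letter $x$ and annihilate all other words. It obeys the Leibniz rule for products, and $\partial x=1$. So $\sum_j(-x)^j\partial^j/j!$ is a multiplicative projection onto $\mathcal Y$, and $f$ is a sum of products of elements of $\mathcal Y$. In such products, only sums $p_K$ over proper subsets occur.

The derivation $Q$ changes the graph of $y(t)$ by $-y^2\dot y$ and shifts its endpoint in $t$ by $y^2$. Therefore
$$
\begin{aligned}
\widehat{Vf}={}&\Big(\sum_j1/p_j\Big)\hat f,\\
\widehat{Qf}={}&-2\sum_{|K|=3}p_K\,\hat f\big(p_K,(p_j)_{j\notin K}\big)\\
&+2\sum_{|K|=2}p_{K^c}\,\hat f\big((p_j)_{j\notin K}\big).
\end{aligned}
$$
Thus $\hat g_\kappa$ is a sum over sequences of $m$ operations, each of which merges three arguments or discards two. In each term, the sets $K$ in the denominator have odd size and are pairwise nested or disjoint.

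Put $K_i=\{1,\dots,2i+1\}$ and $\pi_i=p_{K_i}$. Use $\pi_1,\dots,\pi_m$ and $p_1,p_2,p_4,\dots,p_{2m}$ as coordinates. Expand in a Laurent series in $\pi_m$ and keep the negative powers. Then do the same with the coefficients in $\pi_{m-1}$, and continue down to $\pi_1$. This linear procedure annihilates $\hat f$ for $f\in\mathcal Y\cap\m^2$.

A term of $\hat g_\kappa$ survives only if all the sets $K_m,\dots,K_1$ occur in it. Indeed, suppose that $K_m,\dots,K_{i+1}$ occur. An odd set $K$ for which $p_K$ vanishes on $\pi_m=\dots=\pi_i=0$ is the union of $K_i$ and some pairs $\{2j,2j+1\}$ with $j>i$. If it is nested with $K_{i+1},\dots,K_m$, it is one of $K_i,\dots,K_m$. So a pole in $\pi_i$ requires $K_i$.

The only surviving term is therefore
$$
(-2)^m\prod_{i=1}^m\pi_i\Big(\frac1{\pi_i}+\sum_{j>2i+1}\frac1{p_j}\Big)^{\kappa_i}.
$$
It contributes $(-2)^m\prod_i\pi_i^{1-\kappa_i}$ and monomials of higher total degree in $\pi_1,\dots,\pi_m$. These leading monomials are distinct for distinct $\kappa$, which proves independence.
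\end{proof}

\section{EXAMPLES AND CONSEQUENCES FOR CONTROL}

The following table lists the degree of nonholonomy for identical trailers. The first row is taken from~\cite{Jean}. The others follow from Theorems~\ref{T1}--\ref{T3}, and the row marked $*$ excludes finitely many ratios $d/\ell$.

\begin{center}
\begin{tabular}{l|ccccc}
number of trailers $n$ & 2 & 5 & 11 & 20 & 38\\ \hline
on-axle, generic $q$ & 4 & 7 & 13 & 22 & 40\\
$d=\ell$, aligned & 4 & 7 & 13 & 22 & 40\\
$d=\ell$, generic $q$ & 3 & 5 & 9 & 15 & 27\\
$d\ne\ell$, aligned$^*$ & 4 & 5 & 7 & 10 & 13\\
$d\ne\ell$, generic $q$ & 3 & 4 & 5 & 6 & 7
\end{tabular}
\end{center}

For $n=2$, we recover the values in~\cite{VLO,ZG24}. Two trailers are too few for the growth vector to distinguish the ratios $d/\ell=0.1$ and $d/\ell=1$ simulated in~\cite{ZG24}. For long vehicles, these ratios give logarithmic and linear generic degrees, respectively.

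Theorem~\ref{T1} also identifies the nilpotent approximation when $n+3=W_s$, as in the columns of the table. Near a generic configuration the growth vector is constant, so the Lie algebra of the approximation is a quotient of the free nilpotent algebra of step $s$ and has dimension $n+3$~\cite{Bel}. Under the assumptions of Theorem~\ref{T1}, it is therefore the free nilpotent algebra itself. Up to isomorphism, it contains no mechanical parameters.

Finally, the ball--box theorem~\cite{Bel} states that the path length needed to reach every configuration within Euclidean distance $\varepsilon$ of $q$ is of order $\varepsilon^{1/r(q)}$ as $\varepsilon\to0$. For example, with $20$ identical trailers at a generic configuration, this order is $\varepsilon^{1/22}$ for on-axle hooks and $\varepsilon^{1/6}$ for every positive offset $d\ne\ell$. The constants depend on $n$, $q$ and the lengths, and we do not estimate them.

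\section{CONCLUSIONS}

We have determined the generic growth vector of a car with $n$ identical off-hooked trailers for all $n$ and all positive lengths. Unless $d=\ell$, it is the largest one possible for a system with two inputs, and the same holds for generic unequal lengths. At the aligned configuration, the degree of nonholonomy is $\lceil2\sqrt{n+1}\,\rceil$ for identical trailers with a non-exceptional ratio $d/\ell$, and is of order $\log n$ for generic lengths.

We have not determined the exceptional ratios in Theorem~\ref{T3}, the exact growth vector in the setting of Theorem~\ref{T4}, or the growth vectors at the other singular configurations.

\section*{APPENDIX}

We prove the two non-vanishing statements used in Theorem~\ref{T3}.

\begin{lemma}\label{L4}
If $k\ge3$ and $j\ge0$, then $f=V^j\int y^kdx\notin\m^2$.
\end{lemma}
\begin{proof}
By the Leibniz rule,
$$
f=\sum_{j_1+\dots+j_k=j}\frac{j!}{j_1!\cdots j_k!}\int(J^{j_1}y)\cdots(J^{j_k}y)\,dx .
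$$
For $\varphi\in C_c^\infty(0,T)$, consider the path $\gamma(t)=(t,\varphi^{(j)}(t))$, $t\in[0,T]$. Along it, $J^iy=\varphi^{(j-i)}$ for $i\le j$, and all these functions vanish at $T$. So the $m$-fold concatenation $\gamma^m$ satisfies $f(\gamma^m)=mf(\gamma)$.

By Chen's concatenation formula~\cite{Reu}, every iterated integral over $\gamma^m$ is a polynomial in $m$ without constant term. If $f\in\m^2$, then the polynomial $f(\gamma^m)$ is divisible by $m^2$. Hence $f(\gamma)=0$ for all $\varphi$ and $T$.

Polarization and the Fourier transform now show that the symmetric polynomial $(p_1\cdots p_k)^j(\sum_i1/p_i)^j$ vanishes on the hyperplane $\sum_ip_i=0$. For $k\ge3$, this fails at the point $(1,\dots,1,1-k)$.
\end{proof}

\begin{lemma}\label{L5}
Let $B$ be the derivation~\eqref{B}, and let $k\ge3$ be odd. If a polynomial $\chi$ satisfies $\chi(B)y=0$ in $E_{k+1}$, then $\chi(k)=0$.
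\end{lemma}
\begin{proof}
Put $t=\tan(y/2)$ and $\xi=x+\log(1+t^2)$, so that $d\xi=dx+t\,dy$. This change of variables is invertible, so every series can be rewritten in words in $\xi,y$. Let $I'_j$ be the closed span of words with at least $j$ letters $\xi$. The equation for the angle becomes
$$
d\theta=(\cos\theta+t\sin\theta)\,dy-\sin\theta\,d\xi .
$$
We have $\cos y+t\sin y=1$ and $t\cos y-\sin y=-t$. Thus $\eta=\theta-y$ lies in $I_1'$, and $d\eta\equiv-t\eta\,dy-\sin y\,d\xi$ modulo $I_2'$. With $Z=\int2t\,d\xi$ and $h=t/(1+t^2)$, we obtain, modulo $I_2'$,
$$
\eta\equiv-\frac Z{1+t^2},\quad B\xi\equiv hZ,\quad By\equiv\sin y+\eta\cos y .
$$
In particular, $B$ preserves each $I_j'$, and $Bt\equiv t$ modulo $I_1'$.

The elements of $\m/(\m^2+I_2')$ are uniquely of the form $cy+\int g(t)\,d\xi$, where $c\in\R$ and $g$ is a formal power series. In this quotient, $(B-1)y=-Z$ and
$$
B{\textstyle\int}g\,d\xi={\textstyle\int}tg'\,d\xi+{\textstyle\int}g\,d(hZ).
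$$
Two integrations by parts show that $\int g\,d(hZ)\equiv\int G\,dZ$ modulo products, where $G(t)=\int_0^thg'\,dt$. So $B$ acts on $g$ by
$$
\mathcal Bg=tg'+2t\int_0^thg'\,dt .
$$

For non-integer $\zeta$, solve $(\mathcal B-\zeta)g=t$ with $g=\sum_{j\ {\rm odd}}g_jt^j$. Then $g_1=1/(1-\zeta)$. Dividing the equation by $t$, differentiating, and multiplying by $1+t^2$ gives
$$
g_{j+2}=-\frac{j(j+1)-\zeta(j-1)}{(j+1)(j+2-\zeta)}\,g_j .
$$
For $j=1$, the numerator equals $2$. For odd $j\ge3$, it vanishes only at $\zeta=j+2+2/(j-1)$, which is never an odd integer. Hence $g_k$ has a pole at $\zeta=k$.

The term $\int t^kd\xi$ survives truncation at length $k+1$. So, in the truncated quotient, $(B-\zeta)^{-1}Z$ has a pole at $\zeta=k$. On the other hand, $\chi(B)y=0$ implies $\chi(B)Z=0$ there, so every pole is a root of $\chi$.
\end{proof}

\end{document}
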